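# A Counting Proof for the Sample Complexity of Teaching-by-Reinforcement on Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Bharti, Ma, Singla and Zhu (2021) showed that a teacher who sets the rewards, and selects among the possible transitions, can teach any policy to an $\epsilon$-greedy Q-learner in $O(SAH(1-\epsilon)^{-D})$ expected steps. Their proof schedules a sequence of navigation policies on a tree and prices each lesson by solving a recurrence. We give a shorter proof that needs no tree, schedule or recurrence. The teacher follows one memoryless rule, and the analysis keeps a score. The total score is at most $3SA$, and each episode earns at least $(1-\epsilon)^D$ in expectation. The same argument covers a teacher who controls only the rewards, and a similar count gives the lower bound. We also show that the published lower bound for the reward-only teacher fails in general, and we prove a corrected version.

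## 1 Introduction

A reinforcement learning (RL) agent left to explore by itself can take very long to find a good policy. A teacher who knows the policy can help by choosing the rewards, a paradigm called *teaching-by-reinforcement*. The difficulty is that a state can be taught only when the agent is there, and the actions that lead there may differ from those it must finally learn.

Zhang et al. (2021) bounded the worst-case teaching time, or *teaching dimension* (TDim), for four levels of teacher. Their main result is the bound for the two levels that must respect the environment's dynamics. Our contributions are as follows.

1. We prove that bound by a single count (Theorems 4 and 7).
2. We prove the near-matching Level 3 lower bound in the same way (Theorem 3). We also include Levels 1 and 2, so every entry of their table of main results is covered. See Table 1.
3. We show that their Level 4 lower bound is false as stated, and prove a weaker one (Theorem 6).

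**Table 1: The bounds proved here.** The Level 4 entry is for a fixed initial state.

| Teacher | Level 1 | Level 2 | Level 3 | Level 4 |
|---|---|---|---|---|
| TDim | $S$ | $S(A-1)$ | $\le 3SAH(1-\epsilon)^{-D}$ | $\le 3SAH\,(p_{\min}(1-\epsilon))^{-D}$ |

## 2 Related Work

**Machine Teaching.** The teaching dimension goes back to Shinohara and Miyano (1991) and Goldman and Kearns (1995). The closest work is Zhang et al. (2021), whose analysis of the NavTeach algorithm is the only earlier proof of these bounds that we know. We take from them the model, the use of promotion and demotion along shortest paths, both hard environments, and the formula used at Level 2. Chuang et al. (2021) showed that the optimal teaching time depends on the initial Q-table only through its rankings, which is the viewpoint we adopt.

**Reward Poisoning.** The idea of settling distant states before near ones appears in the Fast Adaptive Attack of Zhang et al. (2020), and again in NavTeach. Both fix an order of the states in advance. Our rule has the same effect without fixing an order.

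**Counting Progress.** Dividing a total budget by the expected progress per round is the standard argument behind Wald's equation (Wald 1944) and additive drift (He and Yao 2001). In RL, a similar count underlies the analysis of $E^3$ (Kearns and Singh 2002). Our contribution is the teaching rule and the score to which the argument applies.

## 3 Problem Definitions

**Environment.** An episodic Markov decision process (MDP) has $S$ states, $A\ge2$ actions, transition probabilities $P$ and initial distribution $\mu_0$. The agent acts $H$ times per episode. Let $d(s)$ be the least number of positive-probability transitions needed to reach $s$ from the support of $\mu_0$. The *diameter* is $D=\max_s d(s)$, and $p_{\min}$ is the least positive entry of $P$.

We assume $D<H$. Zhang et al. write $D\le H$, but the agent never acts at a state of distance $H$, so such a state cannot be taught.

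**RL agent.** The agent's Q-table ranks the actions at each state, with ties broken in a fixed order. The first action is called *greedy*. The agent plays it with probability $1-\epsilon$, and plays each other action with probability $\epsilon/(A-1)$. An update changes only the entry of the state and action just played. Whatever the next state, some reward *promotes* the played action to first place, and some reward *demotes* it to last place.

**Teacher.** The teacher knows the MDP and the agent, sees the Q-table and each transition, and chooses every reward. Its other powers depend on its level.

1. **Level 1:** It chooses all states and overrides the agent's actions.
2. **Level 2:** It chooses all states.
3. **Level 3:** It chooses initial states in the support of $\mu_0$, and next states in the support of $P(\cdot\mid s,a)$.
4. **Level 4:** It has no other power, and states are sampled from $\mu_0$ and $P$.

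A state $s$ is *taught* if its greedy action is the target action $\pi^\dagger(s)$. Teaching ends when all states are taught.

**Definition 1.** TDim is the least expected number of steps until teaching ends, in the worst case over targets, initial Q-tables and MDPs with the given parameters.

We use one probabilistic fact. Divide the run into rounds, either steps or episodes, and let $N$ be the number of rounds begun. Suppose round $k$ earns $X_k\ge0$ points, and let $x_k$ be the expectation of $X_k$ given the history before that round. This history determines whether $N\ge k$, so summing over $k$ gives

$$
\mathbb E\sum_{k\le N}X_k=\mathbb E\sum_{k\le N}x_k. \tag{1}
$$

This holds even if $N$ can be infinite. Points are only a device of the analysis and are unrelated to rewards.

## 4 Teaching without MDP Constraints

These two results are included for completeness. Section 5 does not use them.

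### 4.1 Level 1 Teacher

**Theorem 1.** *At Level 1, $\mathrm{TDim}=S$.*

*Proof.* A step affects one state, and all $S$ states may start untaught. Forcing and promoting $\pi^\dagger(s)$ teaches $s$ in one step. ∎

### 4.2 Level 2 Teacher

**Theorem 2.** *At Level 2, $\mathrm{TDim}=S(A-1)$ for every $\epsilon\in[0,1]$.*

The proof is in Appendix A.

## 5 Teaching subject to MDP Constraints

### 5.1 Level 3 Teacher

We begin with the lower bound. It assumes $\epsilon\le1-1/A$, which means that no action is more likely than the greedy one. This is exactly the range of standard $\epsilon$-greedy exploration. The original proof uses the assumption implicitly, and it cannot be dropped (Appendix C).

**Theorem 3.** *At Level 3, if $D\ge1$, $S\ge D+2$ and $\epsilon\le1-1/A$, then*

$$
\mathrm{TDim}\ge\tfrac14(S-D-1)(A-1)H(1-\epsilon)^{-D}=\Omega\big((S-D)AH(1-\epsilon)^{-D}\big).
$$

*Proof.* We use the "peacock" MDP of Zhang et al. It consists of a chain of $D$ states beginning at the initial state, $n=S-D-1$ tail states, and an absorbing sink. Action $a_1$ moves along the chain, and from its last state to a uniformly random tail state. Every other transition goes to the sink. Initially the target action is ranked last at each tail state.

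At an untaught tail state, award $A-1$ points for playing the target action and one point for playing any other. Such a state cannot become taught until either its target or all $A-1$ other actions have been played. Teaching therefore requires at least $n(A-1)$ points.

An episode visits the tail at most once, and does so with probability at most $\rho=(1-\epsilon)^D$. The visit earns at most $1+\epsilon\le2$ points in expectation. By (1), the expected number of episodes is at least $K=n(A-1)/(2\rho)$. All episodes but the last are complete, so $\mathrm{TDim}\ge H(K-1)$.

Also $\mathrm{TDim}\ge H$, because making the tail states absorbing and the sink untaught forces a second episode. Averaging the two bounds gives $\mathrm{TDim}\ge HK/2$. ∎

We now come to the main theorem.

**Theorem 4.** *At Level 3, for every $\epsilon<1$,*

$$
\mathrm{TDim}\le 3SAH(1-\epsilon)^{-D}.
$$

*Proof.* Call $s'$ a *child* of $s$ via $a$ if $P(s'\mid s,a)>0$ and $d(s')=d(s)+1$. A state may have several parents. A state is *finished* if it and all its descendants are currently taught. An action is *useful* at $s$ if $s$ has an unfinished child via that action. The *wanted* actions at $s$ are

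$$
W(s)=\begin{cases}\text{the useful actions at }s,&\text{if there are any},\\ \{\pi^\dagger(s)\},&\text{otherwise.}\end{cases}
$$

> **Teaching rule.** Promote the played action if it is wanted, and demote it otherwise. Start each episode at an unfinished initial state, and after a useful action move to an unfinished child via that action.

When several states are eligible, take the one of lowest index. Other transitions are arbitrary. An unfinished initial state exists until teaching ends, since every state is initial or descends from an initial state.

At a finished state the rule keeps the target action first, and the same holds at all its descendants. Hence finished states stay finished, and the set of useful actions at a state can only shrink.

Award **one point** whenever a greedy action is played and demoted, and **$A$ points** whenever a state becomes finished. Put $q=1-\epsilon$.

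*Step 1: the total score is at most $3SA$.* For a state $s$, split time into two periods: while $s$ has a useful action, and afterwards. Within each period, $W(s)$ is nonempty and can only shrink. An action demoted at $s$ is thus not promoted later in that period, while the actions that remain wanted are not demoted. It stays below them, so it is not greedy again in that period. Each state therefore earns at most $2A$ points from demotions, and at most $A$ from finishing.

*Step 2: each episode earns at least $q^D$ points in expectation.* Condition on the history before the episode. From the chosen initial state, trace the path obtained by playing the greedy action for as long as it is useful. After $d(s)\le D<H$ transitions, the path stops at an unfinished state $s$ whose greedy action $g$ is not useful. The agent follows this path with probability at least $q^{d(s)}$. No ranking changes on the way, since only greedy actions are promoted. There are two cases.

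- *Some action is useful at $s$.* Then $d(s)\le D-1$ and $g$ is unwanted. Playing $g$ earns one point, so the episode earns at least $q^{d(s)}(1-\epsilon)\ge q^D$ in expectation.

- *No action is useful at $s$.* Then all children of $s$ are finished, so $s$ itself is untaught and $g\ne\pi^\dagger(s)$. Playing $g$ earns one point, and playing $\pi^\dagger(s)$ finishes $s$. In expectation, the episode earns at least
$$
q^{d(s)}\Big(1-\epsilon+\frac{\epsilon}{A-1}\,A\Big)\ge q^D.
$$

By (1), the number $N$ of episodes satisfies $q^D\,\mathbb E N\le3SA$. Each episode has at most $H$ steps. ∎

**Corollary 5.** *At Level 3, if $\epsilon=0$, $D\ge1$ and $S\ge D+2$, then $\mathrm{TDim}=\Theta(SAH)$.*

*Proof.* Theorem 4 gives the upper bound. For the lower bound, use the peacock with $a_1$ as the target action, ranked last everywhere. At each of the $S-1$ states other than the sink, all $A-1$ other actions must be played, and each such play leads to the sink. Teaching thus needs at least $(S-1)(A-1)\ge2$ episodes, of which all but the last are complete. ∎

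### 5.2 Level 4 Teacher

Theorem 7 of Zhang et al. states the lower bound $\Omega((S-D)AH(p_{\min}(1-\epsilon))^{-D})$. We do not prove that statement, because it is false in general (Appendix C). In their binary-tree instance, an exploratory action can carry the agent to another leaf that also needs teaching. Accounting for this gives the following bound, proved in Appendix B.

**Theorem 6.** *At Level 4 with a fixed initial state, let $D+2\le S<2^{D+1}$ and $\epsilon\le1-1/A$. Put $r=\epsilon/((A-1)(1-\epsilon))$. Then*

$$
\mathrm{TDim}\ge\frac{(S-D)(A-1)H}{16\,(1+r)^{\log_2S}}\,\big(p_{\min}(1-\epsilon)\big)^{-D}.
$$

This has the originally claimed order when $r\log S=O(1)$, and in particular when $\epsilon=0$.

The upper bound holds for all $\epsilon<1$. NavTeach restarts every episode at a single root, so the original result is the case $\mu=1$ below. For random starts, a factor of order $1/\mu$ is unavoidable (Appendix C).

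**Theorem 7.** *At Level 4, let $\mu$ be the least positive value of $\mu_0$. For every $\epsilon<1$,*

$$
\mathrm{TDim}\le\frac{3SAH}{\mu}\,\big(p_{\min}(1-\epsilon)\big)^{-D}.
$$

*Proof.* Use the rewards and the score of Theorem 4, now with $q=p_{\min}(1-\epsilon)$. Finished states still stay finished and Step 1 still holds, since neither depends on how states are chosen. The agent follows the path of Step 2 with probability at least $\mu q^{d(s)}$. As $1-\epsilon\ge q$, both cases give at least $\mu q^D$ expected points per episode. Apply (1). ∎

## 6 Comparison with NavTeach

The original upper bound has four components. Each is either removed or replaced.

| Zhang et al. (2021) | This proof |
|---|---|
| A recurrence over ranks for the time to teach one action | The inequality $1-\epsilon+\epsilon A/(A-1)\ge1$ |
| A breadth-first tree, with a depth-first order of subtasks | One rule, computed from the current greedy policy |
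| Navigation policies that are built, reused and protected by neutral rewards | The fact that useful sets only shrink |
| A sum of waiting times over $2S-1$ lessons | One estimate that holds in every episode |

The finishing bonus is what replaces the recurrence. An agent that rarely explores earns points through demotions, and one that often explores earns them by playing the target. The price is only in the constant: we obtain $3SA$ where the original calculation has $(2S-1)(A-1)$.

## 7 Conclusion and Discussions

The main bounds for teaching Q-learners follow from counting demotions and finished states. We close with two observations.

1. **The teacher needs little information.** Whether to promote or demote depends only on the target, the current greedy policy, and the supports of $P$ and $\mu_0$.
2. **Level 4 is not settled for exploring agents.** Theorems 6 and 7 leave a gap when $r\log S$ is large. We do not determine the true order in that regime.

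## References

Chuang, Y.-S.; Zhang, X.; Ma, Y.; et al. 2021. Using machine teaching to investigate human assumptions when teaching reinforcement learners. *CogSci*. arXiv:2009.02476.

Goldman, S. A.; and Kearns, M. J. 1995. On the complexity of teaching. *Journal of Computer and System Sciences* 50.

He, J.; and Yao, X. 2001. Drift analysis and average time complexity of evolutionary algorithms. *Artificial Intelligence* 127.

Kearns, M.; and Singh, S. 2002. Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.

Shinohara, A.; and Miyano, S. 1991. Teachability in computational learning. *New Generation Computing* 8.

Wald, A. 1944. On cumulative sums of random variables. *Annals of Mathematical Statistics* 15.

Zhang, X.; Bharti, S. K.; Ma, Y.; Singla, A.; and Zhu, X. 2021. The sample complexity of teaching by reinforcement on Q-learning. *AAAI*. arXiv:2006.09324.

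Zhang, X.; Ma, Y.; Singla, A.; and Zhu, X. 2020. Adaptive reward-poisoning attacks against reinforcement learning. *ICML*. arXiv:2003.12613.

## Appendix A. Level 2: Proof

*Proof of Theorem 2.* Put $m=A-1$ and $c_n=1-\epsilon+n\epsilon/m$. Let $\varphi(0)=0$, and $\varphi(n)=n/c_n$ for $1\le n\le m$. This is the expression found by Zhang et al., and we verify the properties we need. It is nondecreasing, since $1/\varphi(n)=(1-\epsilon)/n+\epsilon/m$, and $\varphi(m)=m$. Let $\Phi=\sum_s\varphi(n_s)$, where $n_s$ is the number of actions ranked above $\pi^\dagger(s)$.

Award each step the largest decrease of $\Phi$ that a reward could achieve, given the action played. Promoting the target and demoting any other action always achieves it. At a taught state the award is zero. If $n_s=n\ge1$, the best new value of $n_s$ is $0$ with probability $\epsilon/m$, is $n-1$ with probability $c_{n-1}$, and is $n$ otherwise. The expected award is then

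$$
c_n\varphi(n)-c_{n-1}\varphi(n-1)=1.
$$

Teaching ends when $\Phi=0$. By (1), every teacher therefore needs at least the initial value of $\Phi$ in expected steps. A teacher who always presents an untaught state and achieves the largest decrease needs no more. The largest initial value is $Sm$. ∎

## Appendix B. Level 4: Proof of the Lower Bound

*Proof of Theorem 6.* Write $p=p_{\min}$. Necessarily $p\le1/2$ or $p=1$. Let $k$ be the largest integer in $[0,D]$ with $D-k+2^{k+1}\le S$. Then $k<D$ and $(S-D)/4<2^k\le S$.

Inside the complete binary tree of depth $D$, take a path of $D-k$ edges from the root, together with all descendants of its endpoint. Call the $2^k$ leaves the tail. Extend this to any rooted subtree with $S-1$ nodes, and add an absorbing sink. Episodes start at the root. Actions $a_1$ and $a_2$ lead with probability $p$ to the left and right child respectively, when that child is present. All remaining probability goes to the sink. The tree is incomplete, so the sink has distance at most $D$ and the diameter is $D$.

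Any one action has probability at most $1-\epsilon$, and any two have total probability at most $(1-\epsilon)(1+r)$. An episode thus visits the tail at most once, and with probability at most

$$
\rho=\big(p(1-\epsilon)\big)^D(1+r)^k.
$$

The proof of Theorem 3 applies with this $\rho$ and with $n=2^k$. It gives $\mathrm{TDim}\ge2^k(A-1)H/(4\rho)$, and the bounds on $2^k$ complete the proof. ∎

## Appendix C. Counterexamples

**Theorem 3 needs a restriction on $\epsilon$.** Let $A=2$, so that the last-ranked action is played with probability $\epsilon$. Reverse all rankings, exchange promotion with demotion, and replace each target by the other action. Theorem 4 then gives $\mathrm{TDim}\le6SH\epsilon^{-D}$. This stays bounded as $\epsilon\to1$, whereas $(1-\epsilon)^{-D}$ does not.

**Theorem 7 needs the factor $1/\mu$.** Take two absorbing states with initial probabilities $\mu\le1/2$ and $1-\mu$, the first of them untaught. Here $p_{\min}=1$ and $D=0$, yet teaching takes at least $1/\mu$ episodes in expectation.

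**The original Level 4 lower bound fails.** Take $A=2$, $\epsilon=1/2$, and any MDP with a fixed initial state. The agent acts uniformly at random, whatever its Q-table. Each episode therefore independently visits any given state with probability at least $\rho=(p_{\min}/2)^D$.

Always promoting the target and demoting the other action teaches a state permanently at its first visit. The number $N$ of episodes thus satisfies $\Pr(N>j)\le Se^{-\rho j}$, and

$$
\mathbb EN\le1+\int_0^\infty\min\{1,Se^{-\rho x}\}\,dx\le\frac{2+\ln S}{\rho}.
$$

Hence $\mathrm{TDim}\le(2+\ln S)H/\rho$, while the claimed lower bound is $\Omega((S-D)H/\rho)$. These are incompatible for $S=2^D$ as $D\to\infty$. MDPs with these parameters exist by Appendix B.
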